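\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\xv}{\boldsymbol{x}}
\newcommand{\yv}{\boldsymbol{y}}
\newcommand{\zv}{\boldsymbol{z}}
\newcommand{\wv}{\boldsymbol{w}}
\newcommand{\mv}{\boldsymbol{\mu}}
\newcommand{\lv}{\boldsymbol{\ell}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Regularized Submodular Maximization with Non-negativity\\
on Feasible Sets Only: the Optimal Coefficient\\
for Cardinality Constraints of Density at Most One Half}
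\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $g$ be a non-monotone submodular function on $n$ elements and let $\ell$ be a non-negative modular cost. Lu, Yang and Gao find a set $S$ with $|S|\le k$ and $\E[g(S)-\ell(S)]\ge \eu^{-1}g(OPT)-\ell(OPT)$. Their algorithm evaluates only feasible sets, but they assume that $g$ is non-negative on all sets. We ask whether non-negativity on feasible sets is enough. For every fixed density $p=k/n\le 1/2$, we prove that the optimal coefficient of $g(OPT)$ with polynomially many value queries is then, up to an arbitrarily small constant,
\[
\gamma^{-\gamma/(\gamma-1)},\qquad \gamma=4(1-p).
\]
This quantity increases from $0.157\ldots$ to $1/4$. Exceeding it takes exponentially many queries, even when $\ell=0$. The matching algorithm is a continuous greedy process that follows the most nearly uniform direction among those making enough progress. For $p>1/2$ the coefficient is at most $p/2$, which is attained when $\ell=0$. Thus the coefficient $\eu^{-1}$ is lost at every density below $2/\eu$. At small densities it is lost even if $g$ is non-negative on all sets of size at most $2.33k$, whereas $3k$ suffices. For general matroids, with $g$ non-negative on independent sets, we place the optimal coefficient between $0.156$ and $0.1575$.
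\end{abstract}

\section{Introduction}

Approximation guarantees for submodular maximization usually rest on non-negativity of the objective. Objectives that charge for the chosen elements, or for redundancy among them, often lack this property. A common remedy is to write the objective as a difference and to consider
\begin{equation}\label{eq:problem}
\begin{aligned}
\max\quad & g(A)-\ell(A)\\
\text{s.t.}\quad & A\in\Fcal\subseteq 2^\Omega,
\end{aligned}
\end{equation}
where $|\Omega|=n$, the function $g$ is submodular, and $\ell(A)=\sum_{e\in A}\ell_e$ with all $\ell_e\ge0$. Assuming $g\ge0$ on $2^\Omega$, \citet{lu} obtain
\begin{equation}\label{eq:lu}
\E[g(S)-\ell(S)]\ge \eu^{-1}g(OPT)-\ell(OPT)
\end{equation}
under a cardinality constraint, under no constraint, and, with a small additive error, under a matroid constraint. Here $OPT$ is an optimal solution of~\eqref{eq:problem}.

In this approach $-\ell$ is a modular lower bound on the objective $f=g-\ell$, and a larger $\ell$ gives a weaker guarantee. The lower bound must hold on infeasible sets too, which can be expensive. For example, $f(A)=|A|(k-|A|)$ is non-negative whenever $|A|\le k$. To make $f+\ell$ non-negative everywhere with equal costs, one needs $\ell_e\ge n-k$, and the right side of~\eqref{eq:lu} is then negative for $2\le k\le n/2$.

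It would therefore be a useful improvement to assume $g\ge0$ on $\Fcal$ only. There is some reason to hope for it, because the cardinality algorithms of Lu et al.\ never evaluate an infeasible set. The sign of $g$ on such sets enters their analysis only through a sampling lemma of \citet{bfns14}.\footnote{Lu et al.\ quote this lemma for real-valued functions. It requires non-negativity, which holds wherever they apply it.} We show that this improvement is impossible, and for densities $k/n\le1/2$ we determine the coefficient that replaces $\eu^{-1}$.

\subsection{Related works}

\citet{svw} introduced guarantees of the form~\eqref{eq:lu} for monotone $g$, using a guess of $\ell(OPT)$. \citet{feldman} removed the guess by distorting the objective, and \citet{harshaw} gave fast discrete algorithms. \citet{lu} combined distortion with measured continuous greedy \citep{fns} and random greedy \citep{bfns14} to treat non-monotone $g$. \citet{bodek} proved that the coefficient cannot exceed $0.478$ even without a constraint, and \citet{qi} achieved $0.385$.

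For $\ell=0$ under a matroid constraint, the ratio was raised to $0.401$ by \citet{bf24} and to $2\sqrt3-3$ by \citet{ad}. The inapproximability bound was lowered to $8/17$ by \citet{fk} and to about $0.4704$ by \citet{al}. The recent preprint \citet{threshold} addresses the optimal threshold for down-closed constraints. Guarantees that improve with the density of the constraint appear in \citet{fns} and \citet{bfns14}. All these works assume non-negativity on the whole domain. Their hardness results carry over to our setting, but their algorithmic guarantees do not.

Two lines of work come closer to our hypothesis. \citet{ck} allow negative values and prove a ratio that depends on a curvature parameter of the instance. \citet{wz} study non-negative functions of partial labelings that are submodular in every orthant. Such a function is defined only on the independent sets of a partition matroid. Their guarantees require an additional monotonicity condition, and their ratio $1/(1+r)$ for $r$-wise monotone functions vanishes as $r$ grows. We are not aware of published bounds for the problems below beyond the inherited hardness results.

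\subsection{Our contributions}

Call $g$ \emph{$m$-non-negative} if $g(A)\ge0$ whenever $|A|\le m$. Define
\[
\alpha(p)=
\begin{cases}
\gamma^{-\gamma/(\gamma-1)}\ \text{ with }\gamma=4(1-p), & 0<p\le 1/2,\\
p/2, & 1/2\le p\le 1.
\end{cases}
\]
This function is continuous and increasing. It tends to $4^{-4/3}=0.15749\ldots$ as $p\to0$, and it has the values $\alpha(1/4)=3^{-3/2}$, $\alpha(1/2)=1/4$ and $\alpha(2/\eu)=\eu^{-1}$.

\begin{itemize}
\item Our first result is a query lower bound. It has $\ell=0$, so it applies whatever coefficient is allowed in front of $\ell(OPT)$.

\begin{theorem}\label{thm:lower}
Fix $p\in(0,1]$, $\rho\ge1$ and $\epsilon>0$. There is $c>0$ such that the following holds for all large $n$ and $k=\lfloor pn\rfloor$. For every randomized algorithm making at most $2^{cn}$ value queries, there is a $\lfloor\rho k\rfloor$-non-negative submodular function $g$ on which the output $S$ satisfies
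\[
\E[g(S)]<(\rho\,\alpha(p)+\epsilon)\max_{|T|\le k}g(T).
\]
The algorithm may query and output sets of any size.
\end{theorem}

With $\rho=1$, this rules out~\eqref{eq:lu} for every $p<2/\eu$. For each $\rho<4^{4/3}/\eu=2.335\ldots$, it rules out~\eqref{eq:lu} at all sufficiently small densities. In contrast, the algorithm of Lu et al.\ keeps its guarantee when $\rho=3$ (Proposition~\ref{prop:three}).

\item Our second result matches the lower bound for $p\le1/2$ and $1\le\rho\le2(1-p)$, with arbitrary non-negative costs. This range includes $\rho=1$ for every such $p$.

\begin{theorem}\label{thm:card}
Fix $\epsilon>0$. There is a randomized algorithm with polynomially many value queries that, given integers $1\le k\le n/2$ and $k\le m\le2k(1-k/n)$, an $m$-non-negative submodular function $g$ and costs $\ell\ge0$, returns a set $S$ with $|S|\le k$ and
\[
\E[g(S)-\ell(S)]\ge\Bigl(\frac mk\,\alpha(k/n)-\epsilon\Bigr)g(T)-\ell(T)
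\qquad\text{whenever }|T|\le k.
\]
It queries only sets of size at most $m$.
\end{theorem}

\item For general matroids, Theorem~\ref{thm:lower} with $p\to0$ bounds the coefficient by $4^{-4/3}$. We come within one percent of this bound.

\begin{theorem}\label{thm:matroid}
There is a randomized polynomial-time algorithm that, given a matroid, a submodular function $g$ that is non-negative on independent sets, and costs $\ell\ge0$, returns an independent set $S$ with
\[
\E[g(S)-\ell(S)]\ge0.156\,g(T)-\ell(T)
\qquad\text{for every independent set }T.
\]
\end{theorem}

\item For large budgets and for the unconstrained problem, sampling reduces the task to known results.

\begin{theorem}\label{thm:dense}
Let $1\le k\le n$ and let $g$ be submodular and $k$-non-negative. With $O(k)$ queries one can find a random set $S$ with $|S|\le k$ and $\E[g(S)]\ge\frac{k}{2n}g(T)$ for all $T\subseteq\Omega$. Given costs $\ell\ge0$, one can find in polynomial time a random set $S$ with $|S|\le k$ and $\E[g(S)-\ell(S)]\ge0.385\frac kn\,g(T)-\ell(T)$ for all $T\subseteq\Omega$.
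\end{theorem}

Hence $\alpha(p)$ is the optimal coefficient at every fixed density when $\rho=1$ and $\ell=0$. For $p>1/2$ with costs, our bounds do not match.
\end{itemize}

\subsection{Organization}

Section~\ref{sec:prelim} collects notation and tools. Section~\ref{sec:lower} proves the lower bound. Sections~\ref{sec:card}, \ref{sec:matroid} and~\ref{sec:dense} prove Theorems~\ref{thm:card}, \ref{thm:matroid} and~\ref{thm:dense}, respectively. Section~\ref{sec:conclusion} lists the remaining gaps.

\section{Preliminaries}\label{sec:prelim}

\subsection{Set Functions}

We write $A+e=A\cup\{e\}$, $A-e=A\setminus\{e\}$ and $h(e|A)=h(A+e)-h(A)$. A function $h\colon2^\Omega\to\R$ is submodular if
\begin{equation}\label{eq:sub}
h(A+e)+h(A+e')\ge h(A)+h(A+e+e')
\end{equation}
for all $A$ and all distinct $e,e'\notin A$. This implies $\sum_{e\in Y}h(e|A)\ge h(A\cup Y)-h(A)$.

For a non-empty set $W$, let $W_{(i)}$ be a uniformly random subset of size $i$. Adding the elements of $W$ in random order shows that $\E[h(W_{(i)})]$ is concave in $i$. Therefore
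\begin{equation}\label{eq:sample}
\E[h(W_{(i)})]\ge\Bigl(1-\frac i{|W|}\Bigr)h(\varnothing)+\frac i{|W|}h(W).
\end{equation}

The next lemma is used in both the lower bound and the matching algorithm.

\begin{lemma}\label{lem:extend}
Let $h$ be defined on the sets of size at most $m$, take values in $[0,K]$, and satisfy~\eqref{eq:sub} whenever $|A|\le m-2$. Setting $h(A)=-K(|A|-m)^2$ for $|A|>m$ gives a submodular function on $2^\Omega$.
\end{lemma}

\begin{proof}
If $|A|=m-1$, the left side of~\eqref{eq:sub} is non-negative and the right side is at most $K-K$. If $|A|=m$, the left side is $-2K$ and the right side is at most $K-4K$. If $|A|>m$, the inequality follows from concavity.
\end{proof}

\subsection{Multilinear Extension}

For vectors, $\circ$ denotes the coordinatewise product and $|\yv|$ the sum of the coordinates. Let $\one_A$ be the indicator vector of $A$, and let $\one=\one_\Omega$. For $\yv\in[0,1]^\Omega$, the random set $R_{\yv}$ contains each $e$ independently with probability $y_e$. The multilinear extension of $h$ is $H(\yv)=\E[h(R_{\yv})]$.

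We use three standard facts about submodular $h$, none of which depends on its sign \citep{ccpv,vondrak}. First, $H$ is concave along non-negative directions, so
\begin{equation}\label{eq:tangent}
H(\zv)\le H(\yv)+\ip{\nabla H(\yv)}{\zv-\yv}
\qquad\text{if }\zv\ge\yv\text{ or }\zv\le\yv.
\end{equation}
Second, its second derivatives are at most $4\max|h|$ in absolute value, so
\begin{equation}\label{eq:taylor}
H(\zv)\ge H(\yv)+\ip{\nabla H(\yv)}{\zv-\yv}-2n^2\delta^2\max|h|
\qquad\text{if }\|\zv-\yv\|_\infty\le\delta.
\end{equation}
Third, if $|\yv|\le k$, randomized pipage rounding returns a set $S$ with $|S|\le k$ and $\E[h(S)-\ell(S)]\ge H(\yv)-\ip{\lv}{\yv}$, without making queries. Here $\lv$ is the vector of costs.

\subsection{Matroids}

A matroid $\Mcal$ is given by an independence oracle, and $\Mcal/U$ denotes its contraction by $U$.

\begin{lemma}[\citealp{brualdi}]\label{lem:exchange}
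For any two bases $X,Y$ of a matroid there is a bijection $\pi\colon X\to Y$, equal to the identity on $X\cap Y$, such that $X-e+\pi(e)$ is a base for every $e\in X$.
\end{lemma}

\subsection{Extra Assumptions}\label{sec:extra}

Let $\Gamma=\max_{|A|\le1}g(A)$. Since $g(\varnothing)\ge0$, submodularity gives
\begin{equation}\label{eq:upper}
g(A)\le(|A|+1)\Gamma.
\end{equation}
For Theorems~\ref{thm:card} and~\ref{thm:matroid}, it suffices to give an algorithm that always returns a feasible set and meets the guarantee for every feasible $T$ with
\begin{equation}\label{eq:extra}
\ell(T)<g(T)\qquad\text{and}\qquad\Gamma\le2g(T).
\end{equation}

To see this, let $\Omega_\theta=\{e:\{e\}\in\Fcal,\ \ell_e\le\theta\}$ for each $\theta\in\{0\}\cup\{\ell_e:e\in\Omega\}$. Run the algorithm on $g(\cdot\cap\Omega_\theta)$ and $\ell(\cdot\cap\Omega_\theta)$, which satisfy the same hypotheses, and intersect the output with $\Omega_\theta$. Return the best among these sets, $\varnothing$ and the feasible singletons.

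Now fix a feasible $T$. If $\ell(T)\ge g(T)$, then $\varnothing$ meets the guarantee. We are also done if $\varnothing$ or a feasible singleton has objective value at least $g(T)$. Otherwise take $\theta=\max_{e\in T}\ell_e<g(T)$. Then $T\subseteq\Omega_\theta$, $g(\varnothing)<g(T)$, and $g(\{e\})<2g(T)$ for all $e\in\Omega_\theta$. Thus~\eqref{eq:extra} holds in that run.

\section{Lower Bound}\label{sec:lower}

As in \citet{fmv} and \citet{vondrak}, we hide a random set $O$ and make the value of a typical query depend only on its size. The work lies in choosing the function. We glue it from pieces that are affine in one variable, in the spirit of the biconcave functions of \citet{burkholder}.

\subsection{A Function of Two Variables}\label{sec:function}

Fix $p\in(0,1/2]$, and put $\gamma=4(1-p)$ and $\kappa=1/2-p$. Note that $\gamma-2=4\kappa$. For $s\in[0,1]$ and $u=1-s$, let
\begin{equation}\label{eq:phi}
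\varphi(s)=\frac{u-u^\gamma}{\gamma-1},\qquad\text{so that}\qquad
\varphi'(s)=\frac{\gamma u^{\gamma-1}-1}{\gamma-1},\qquad
\varphi''(s)=-\gamma u^{\gamma-2}.
\end{equation}
We read $u^0$ as $1$. The function $\varphi$ is concave and non-negative, and $|\varphi'|\le1=\varphi'(0)$. Its maximum is $\alpha(p)$, attained at $u=u^*:=\gamma^{-1/(\gamma-1)}$.

Define $\psi\colon[p,1)\to\R$ by
\[
\psi(p+\kappa u)=\frac{1+(\gamma-2)u^{\gamma-1}}{\gamma-1}\quad(0\le u\le1),
\qquad
\psi(\lambda)=\frac{\lambda}{1-\lambda}\quad(1/2\le\lambda<1).
\]
This function is positive and continuously differentiable, with $\psi(1/2)=1$, $\psi'(1/2)=4$ and $\psi'(p+\kappa u)=4u^{\gamma-2}$. These statements also hold for $p=1/2$, where the first range is a single point.

Let $D=\{(t,\lambda):t\ge0,\ \lambda<1,\ 0\le t+\lambda\le1\}$. This set is convex, and $\lambda$ may be negative in it. To each point of $D$ attach the coordinates
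\[
s=\frac t{1-p},\qquad u=1-s,\qquad d=\lambda-ps.
\]
Then $t+\lambda=s+d$, so $u-d=1-t-\lambda\ge0$. Define
\[
F(t,\lambda)=
\begin{cases}
\varphi(t+\lambda), & d\le0 \quad\text{(region I)},\\
\varphi(s)+d\,\varphi'(s), & 0\le d\le u/2 \quad\text{(region II)},\\
(1-t-\lambda)\,\psi(\lambda), & 0\le u/2\le d \quad\text{(region III)}.
\end{cases}
\]
The regions cover $D$. In region III we have $\lambda=p(1-u)+d\ge p+\kappa u\ge p$, so $\psi(\lambda)$ is defined. For $p=1/2$, the formula in region II is $t+\lambda-4t\lambda$, a rescaling of the cut function behind the hardness result of \citet{fmv}.

\begin{lemma}\label{lem:F}
The function $F$ is well defined and continuously differentiable on $D$. Moreover:
\begin{enumerate}
\item[(i)] both partial derivatives are non-increasing in each variable;
\item[(ii)] $0\le F\le1$;
\item[(iii)] $F(0,\lambda)=\lambda$ for $0\le\lambda<1$, and $F(t,\lambda)=\varphi(t+\lambda)$ whenever $\lambda\le p(t+\lambda)$.
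\end{enumerate}
\end{lemma}

\begin{proof}
The gradients $(F_t,F_\lambda)$ in the three regions are
\begin{align*}
\text{I:}\quad&\bigl(\varphi'(t+\lambda),\ \varphi'(t+\lambda)\bigr),\\
\text{II:}\quad&\bigl(\varphi'(s)-4du^{\gamma-2},\ \varphi'(s)\bigr),\\
\text{III:}\quad&\bigl(-\psi(\lambda),\ -\psi(\lambda)+(1-t-\lambda)\psi'(\lambda)\bigr).
\end{align*}
Values and gradients of I and II agree on $d=0$. On $d=u/2$ we have $\lambda=p+\kappa u$ and $1-t-\lambda=u/2$, and substitution gives
\[
\varphi(s)+\tfrac u2\varphi'(s)=\tfrac u2\psi(\lambda),\qquad
\varphi'(s)-2u^{\gamma-1}=-\psi(\lambda),\qquad
\tfrac u2\psi'(\lambda)=2u^{\gamma-1}.
\]
Hence values and gradients of II and III agree there. Regions I and III share only the point $d=u=0$, which also lies in II.

(i) By continuity of the gradient, it suffices to check each region separately. In region I the claim follows from concavity of $\varphi$. In region II we have $F_{\lambda\lambda}=0$, $F_{t\lambda}=-4u^{\gamma-2}\le0$, and, since $\gamma-4p=2(\gamma-2)$,
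\[
(1-p)F_{tt}=-(\gamma-4p)u^{\gamma-2}+4(\gamma-2)du^{\gamma-3}
=2(\gamma-2)u^{\gamma-3}(2d-u)\le0.
\]
In region III we have $F_{tt}=0$, $F_{t\lambda}=-\psi'(\lambda)\le0$, and
\[
F_{\lambda\lambda}=(1-t-\lambda)\psi''(\lambda)-2\psi'(\lambda).
\]
If $\lambda>1/2$, then $\psi''=2\psi'/(1-\lambda)$, and $F_{\lambda\lambda}\le0$ because $t\ge0$. If $p<\lambda<1/2$, write $\lambda=p+\kappa u'$, so that $u'\ge u$. Then $\psi''=4\psi'/u'$ and $1-t-\lambda=u-d\le u'/2$, which again gives $F_{\lambda\lambda}\le0$.

(ii) The function is non-negative in regions I and III. In region II it is affine in $\lambda$ between the two boundaries, so it is non-negative there too. If $\lambda<0$, then $F=\varphi(t+\lambda)\le1$. Otherwise (i), together with $F(0,0)=0$ and $\nabla F(0,0)=(1,1)$, gives $F\le t+\lambda\le1$.

(iii) At $t=0$ we have $u=1$ and $d=\lambda$, and the formulas for II and III both give $\lambda$. The second claim holds because $(1-p)d=\lambda-p(t+\lambda)$.
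\end{proof}

\subsection{Hard Instances}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $p_0=\min\{p,1/2\}$, and take $F$ and $\varphi$ for the parameter $p_0$. Put $m=\lfloor\rho k\rfloor$, and let $\eta>0$ be a small constant. Choose $O\subseteq\Omega$ uniformly among the sets of size $\lfloor p_0n\rfloor$, and define
\[
g_O(A)=
\begin{cases}
F\Bigl(\dfrac{|A\setminus O|}m+\eta,\ \dfrac{|A\cap O|}m-\eta\Bigr), & |A|\le m,\\[2mm]
-(|A|-m)^2, & |A|>m.
\end{cases}
\]
The arguments of $F$ lie in $D$. By Lemma~\ref{lem:F}(i), inequality~\eqref{eq:sub} holds for $|A|\le m-2$. By Lemmas~\ref{lem:F}(ii) and~\ref{lem:extend}, $g_O$ is submodular, $m$-non-negative and at most $1$. The same is true of the function $g^0$ that equals $\varphi(|A|/m)$ for $|A|\le m$ and $-(|A|-m)^2$ otherwise.

Fix a set $A$. By Lemma~\ref{lem:F}(iii), the values $g_O(A)$ and $g^0(A)$ can differ only if $|A|\le m$ and $|A\cap O|>p_0|A|+\eta m$. By the inequality of \citet{hoeffding} for sampling without replacement, this has probability at most $\eu^{-2\eta^2m}$.

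Fix the random bits of the algorithm and run it on $g^0$. Its queries and its output do not depend on $O$. With probability at least $1-(2^{cn}+1)\eu^{-2\eta^2m}$, the two functions agree on all these sets, and the run on $g_O$ is then identical. For small enough $c=c(p,\eta)$, averaging over the random bits yields a set $O$ with
\[
\E[g_O(S)]\le\max\varphi+o(1)=\alpha(p_0)+o(1).
\]

Finally, $|O|/m$ tends to $p_0/(\rho p)\le1$. Fix $\lambda_0$ slightly below this limit. For large $n$, the set $O$ has a subset of size $\lfloor\lambda_0m\rfloor$. This subset is feasible, and its value tends to $F(\eta,\lambda_0-\eta)$. As $\eta\to0$, the latter tends to $F(0,\lambda_0)=\lambda_0$. Choosing $\lambda_0$, then $\eta$, then $n$, we make the ratio of $\E[g_O(S)]$ to the optimum smaller than
\[
\frac{\rho p}{p_0}\,\alpha(p_0)+\epsilon=\rho\,\alpha(p)+\epsilon.\qedhere
\]
\end{proof}

\section{Cardinality Constraint}\label{sec:card}

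We now prove Theorem~\ref{thm:card}. Put $p=k/n\le1/2$ and $\rho=m/k$, and take $\gamma,\kappa,\varphi,u^*$ from Section~\ref{sec:function}. Let $\epsilon<1$. We may assume that $k$ exceeds a constant depending on $\epsilon$, since otherwise all feasible sets can be enumerated. Fix a feasible set $T$ satisfying~\eqref{eq:extra}.

Following \citet{svw}, we guess the cost of $T$, and we guess its value as well. We try every $v=(1+\epsilon)^j\Gamma/2\le(k+1)\Gamma$ with integer $j\ge0$, and every $B=j'\epsilon v$ with integer $0\le j'\le1/\epsilon+2$. The final output is the best of all the results and $\varnothing$. If $\Gamma=0$, we simply return $\varnothing$. By~\eqref{eq:upper} and~\eqref{eq:extra}, some pair is \emph{correct}, meaning that
\[
v\le g(T)\le(1+\epsilon)v,\qquad \ell(T)\le B\le\ell(T)+\epsilon v.
\]

The multilinear extension of $g$ may be dominated by very negative values on large sets. We therefore keep $g$ on the sets of size at most $m$ and extend it by Lemma~\ref{lem:extend} with $K=(m+1)\Gamma$. Call the resulting function $h$ and its multilinear extension $H$. Since $m\le n/2$ and $\Gamma\le2v$, we have $|h|\le2n^3v$. Set
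\[
\delta=\frac{\epsilon}{4n^5},\qquad
\bar\mu=\frac{(1-\epsilon)\rho}2\le1-p,\qquad
I=\max\{i:(1-\delta/2)^i\ge u^*\}.
\]
The error term in~\eqref{eq:taylor} is then at most $\delta\epsilon v$. Define target values by $a_0=0$, $b_0=\bar\mu v$ and
\begin{equation}\label{eq:targets}
\begin{pmatrix}a_{i+1}\\ b_{i+1}\end{pmatrix}
=P\begin{pmatrix}a_i\\ b_i\end{pmatrix}-3\delta\epsilon v\begin{pmatrix}1\\1\end{pmatrix},
\qquad
P=\begin{pmatrix}1-\delta&\delta\\ \delta\kappa&1-\delta(1-p+\kappa)\end{pmatrix}.
\end{equation}

Algorithm~\ref{alg:card} moves mass from a reserve $\mv$ into the solution $\yv$, as measured continuous greedy does \citep{fns}. It differs in two ways. The reserve starts below $\one$ and decays at rate $\kappa$. Also, the direction is the one closest to uniform among those that reach the target. The second change forces the direction to overlap the unknown set $T$, which keeps every point in the analysis small.

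\begin{algorithm}[htbp]
\caption{\textsc{Least-Squares Continuous Greedy}}\label{alg:card}
\KwIn{functions $h$ and $\ell$, integers $k,m$, error $\epsilon$, guesses $v,B$}
\KwOut{a set of size at most $k$}
$\yv_0\leftarrow\mathbf0$, $\mv_0\leftarrow\bar\mu\one$\;
\For{$i=0$ \KwTo $I-1$}{
By sampling, find an affine estimate $\widetilde\Lambda_i$ of $\Lambda_i(\xv)=H(\yv_i)+\ip{\nabla H(\yv_i)}{\mv_i\circ\xv}$\;
$\Qcal_i\leftarrow\{\xv\in[0,1]^\Omega:\ \widetilde\Lambda_i(\xv)\ge b_i-\epsilon v,\ \ip{\lv}{\xv}\le B,\ \ip{\mv_i}{\xv}\le p|\mv_i|\}$\;
\lIf{$\Qcal_i=\varnothing$}{\Return $\varnothing$}
$\xv_i\leftarrow$ the minimizer of $\sum_e\mu_{i,e}(x_e-p)^2$ over $\Qcal_i$\;
$\yv_{i+1}\leftarrow\yv_i+\delta\,\mv_i\circ\xv_i$\;
$\mv_{i+1}\leftarrow(1-\delta\kappa)\mv_i-\delta\,\mv_i\circ\xv_i$\;
}
\Return the pipage rounding of $\yv_I$\;
\end{algorithm}

Apart from sampling, each iteration solves one convex quadratic program.

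\subsection{Feasibility of Solution}

The coordinates of $\mv_i$ are positive and non-increasing in $i$. The following bounds hold for any guesses and any estimates.

\begin{lemma}\label{lem:feasible}
At every iteration reached,
\[
\yv_i+\frac{\mv_i}{1-p}\le\one
\qquad\text{and}\qquad
|\yv_i|+2p|\mv_i|\le(1-\epsilon)m.
\]
Moreover $I\delta\le2$. If the loop finishes, then $|\yv_I|\le k$ and $\ip{\lv}{\yv_I}\le B$.
\end{lemma}

\begin{proof}
Both displayed inequalities hold for $i=0$. Each coordinate of $\mv$ falls by at least as much as the same coordinate of $\yv$ rises, so the first is preserved. Since $2\kappa=1-2p$, the left side of the second changes in one step by
\[
\delta(1-2p)\bigl(\ip{\mv_i}{\xv_i}-p|\mv_i|\bigr)\le0.
\]

From $\eu^{-I\delta/2}\ge u^*$ we get $I\delta\le2\ln\gamma/(\gamma-1)\le2$. Since $\bar\mu\le\gamma/4$ and $\gamma\ln\gamma/(\gamma-1)$ is increasing,
\[
I\delta\bar\mu\le\frac{\gamma\ln\gamma}{2(\gamma-1)}\le\frac23\ln4<1.
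\]
One step raises $|\yv|$ by at most $\delta p|\mv_0|=\delta\bar\mu k$, and it raises $\ip{\lv}{\yv}$ by at most $\delta\bar\mu B$. Summing over the $I$ steps finishes the proof.
\end{proof}

\subsection{Good Estimates}

The value $H(\yv_i)$ and the partial derivatives $\E[h(e|R_{\yv_i}-e)]$ are expectations of variables bounded by $4n^3v$ in absolute value. By Hoeffding's inequality and a union bound, polynomially many fresh samples per iteration estimate all of them within $\epsilon v/(n+1)$, with overall probability at least $1-\epsilon$. Call this event $\Ecal$. On $\Ecal$, every iteration has
\begin{equation}\label{eq:estimate}
|\widetilde\Lambda_i(\xv)-\Lambda_i(\xv)|\le\epsilon v
\qquad\text{for all }\xv\in[0,1]^\Omega.
\end{equation}

\subsection{Two Technical Lemmas}

The first lemma turns $m$-non-negativity into a bound on $H$.

\begin{lemma}\label{lem:tail}
If $k$ is large enough in terms of $\epsilon$, then $H(\wv)\ge-\epsilon v$ for every $\wv\in[0,1]^\Omega$ with $|\wv|\le(1-\epsilon)m$.
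\end{lemma}

\begin{proof}
Every set $A$ satisfies $h(A)\ge-2K\epsilon^{-2}\eu^{\epsilon(|A|-m)}$. Since $(\eu^\epsilon-1)(1-\epsilon)\le\epsilon-\epsilon^2/2$,
\[
\E\bigl[\eu^{\epsilon(|R_{\wv}|-m)}\bigr]
\le\exp\bigl((\eu^\epsilon-1)|\wv|-\epsilon m\bigr)\le\eu^{-\epsilon^2m/2}.
\]
Thus $H(\wv)\ge-4(m+1)\epsilon^{-2}\eu^{-\epsilon^2m/2}v$, and the claim follows from $m\ge k$.
\end{proof}

For the analysis, define
\[
\zv_i=\yv_i+\mv_i\circ\one_T,\qquad
\wv_i=\zv_i+\frac{\mv_i\circ\xv_i\circ\one_{\Omega\setminus T}}{1-p},\qquad
\Delta_i=p|\mv_i|-\ip{\mv_i}{\one_T}.
\]
The point $\zv_i$ plays the role of $OPT\cup S_i$ in the analysis of random greedy. The point $\wv_i$ is where non-negativity will be used. The second lemma shows that $\wv_i$ is small enough for this.

\begin{lemma}\label{lem:size}
If $\one_T\in\Qcal_i$, then $\Delta_{i+1}\ge0$, $\wv_i\in[0,1]^\Omega$ and $|\wv_i|\le(1-\epsilon)m$.
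\end{lemma}

\begin{proof}
We omit the index $i$. Let $o_e$ be the coordinates of $\one_T$, and put $X=\ip{\mv}{\xv}$ and $C=\sum_{e\in T}\mu_ex_e$. The hypothesis gives $\Delta\ge0$. Optimality of $\xv$ over the convex set $\Qcal$ gives $\sum_e\mu_e(x_e-p)(o_e-x_e)\ge0$. Adding $\sum_e\mu_e(x_e-p)^2\ge0$, we obtain
\begin{equation}\label{eq:overlap}
0\le\sum_e\mu_e(x_e-p)(o_e-p)=C-pX+p\Delta.
\end{equation}
Consequently,
\[
\Delta_{i+1}=(1-\delta\kappa)\Delta+\delta(C-pX)\ge(1-\delta/2)\Delta\ge0.
\]
Lemma~\ref{lem:feasible} gives $\mathbf0\le\wv\le\yv+\mv/(1-p)\le\one$. Finally, by~\eqref{eq:overlap}, $p\le1/2$ and $X\le p|\mv|$,
\[
|\wv|=|\yv|+p|\mv|-\Delta+\frac{X-C}{1-p}
\le|\yv|+p|\mv|-\Delta+X+\frac{p\Delta}{1-p}
\le|\yv|+2p|\mv|.
\]
By Lemma~\ref{lem:feasible}, this is at most $(1-\epsilon)m$.
\end{proof}

\subsection{Performance Guarantee}

\begin{lemma}\label{lem:invariant}
Suppose that the guesses are correct and that $\Ecal$ occurs. Then the loop finishes, and for all $0\le i\le I$,
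\[
\Delta_i\ge0,\qquad H(\yv_i)\ge a_i,\qquad H(\zv_i)\ge b_i.
\]
\end{lemma}

\begin{proof}
We use induction on $i$. Initially $\Delta_0=\bar\mu(k-|T|)\ge0$ and $H(\yv_0)=g(\varnothing)\ge0$. Concavity along $\one_T$ gives $H(\zv_0)\ge\bar\mu g(T)\ge b_0$.

Assume the claim for some $i<I$. By~\eqref{eq:tangent}, $\Lambda_i(\one_T)\ge H(\zv_i)\ge b_i$. Together with~\eqref{eq:estimate}, $\ell(T)\le B$ and $\Delta_i\ge0$, this shows that $\one_T\in\Qcal_i$. So the loop continues, and Lemmas~\ref{lem:size} and~\ref{lem:tail} give $\Delta_{i+1}\ge0$ and $H(\wv_i)\ge-\epsilon v$.

Since $\xv_i\in\Qcal_i$, we have $\Lambda_i(\xv_i)\ge b_i-2\epsilon v$. By~\eqref{eq:taylor},
\[
H(\yv_{i+1})\ge(1-\delta)H(\yv_i)+\delta\Lambda_i(\xv_i)-\delta\epsilon v\ge a_{i+1}.
\]
The update rules give
\[
\zv_{i+1}-\zv_i=\delta(1-p)(\wv_i-\zv_i)+\delta\kappa(\yv_i-\zv_i).
\]
Every coordinate of this vector is at most $\delta$ in absolute value, and $\yv_i\le\zv_i\le\wv_i$. Apply~\eqref{eq:taylor} at $\zv_i$, and then~\eqref{eq:tangent} in each of the two directions. This yields
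\begin{align*}
H(\zv_{i+1})
&\ge H(\zv_i)+\delta(1-p)\bigl(H(\wv_i)-H(\zv_i)\bigr)+\delta\kappa\bigl(H(\yv_i)-H(\zv_i)\bigr)-\delta\epsilon v\\
&\ge\delta\kappa a_i+\bigl(1-\delta(1-p+\kappa)\bigr)b_i-2\delta\epsilon v\ \ge\ b_{i+1}.\qedhere
\end{align*}
\end{proof}

Solving the recursion produces the function $\varphi$ of the lower bound.

\begin{lemma}\label{lem:solve}
$a_I\ge(\rho\,\alpha(p)-9\epsilon)v$.
\end{lemma}

\begin{proof}
The matrix $P$ is non-negative and has row sums at most $1$. Hence the error terms in~\eqref{eq:targets} lower $a_I$ by at most $3I\delta\epsilon v\le6\epsilon v$.

The matrix $(\mathrm{Id}-P)/\delta$ has trace $(1+\gamma)/2$ and determinant $\gamma/4$, so the eigenvalues of $P$ are $1-\delta/2$ and $1-\gamma\delta/2$. Without error terms, the first coordinate starts with the values $0$ and $\delta\bar\mu v$. At step $I$ it therefore equals
\[
\frac{2\bar\mu v}{\gamma-1}\Bigl((1-\delta/2)^I-(1-\gamma\delta/2)^I\Bigr).
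\]
Put $u=(1-\delta/2)^I\in[u^*,u^*+\delta]$. Bernoulli's inequality gives $(1-\gamma\delta/2)^I\le u^\gamma$. Using $|\varphi'|\le1$, we conclude that
\[
a_I\ge2\bar\mu v\,\varphi(1-u)-6\epsilon v
\ge(1-\epsilon)\rho\,(\alpha(p)-\delta)v-6\epsilon v.
\]
The claim follows from $\rho\le2$, $\alpha(p)\le1/4$ and $\delta\le\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:card}]
By Lemma~\ref{lem:feasible}, every run returns a feasible set, on which $h=g$. Consider the run with correct guesses and condition on $\Ecal$. By Lemmas~\ref{lem:feasible}, \ref{lem:invariant} and~\ref{lem:solve}, its output has expected objective value at least
\[
H(\yv_I)-\ip{\lv}{\yv_I}\ge(\rho\,\alpha(p)-10\epsilon)v-\ell(T)
\ge(\rho\,\alpha(p)-11\epsilon)g(T)-\ell(T).
\]
The final output is never worse than $\varnothing$, whose value is non-negative. So the failure of $\Ecal$ costs at most another $\epsilon g(T)$. Rescaling $\epsilon$ gives the guarantee. There are polynomially many guesses, iterations and samples, and evaluating $h$ requires $g$ only on sets of size at most $m$.
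\end{proof}

\subsection{Non-negativity up to Size $3k$}

\begin{proposition}\label{prop:three}
For $k\ge2$, the algorithm \textsc{Distorted Random Greedy} of \citet{lu} satisfies~\eqref{eq:lu} whenever $g$ is submodular and $3k$-non-negative.
\end{proposition}

\begin{proof}
Let $r=1-1/k$ and $S_0=\varnothing$. In step $i<k$, that algorithm takes a set $M_i$ of size at most $k$ maximizing $\sum_{e\in M_i}(r^{k-i-1}g(e|S_i)-\ell_e)$. It then adds at most one element, choosing each $e\in M_i$ with probability $1/k$. Put $Z_i=OPT\cup S_i$. Since $|Z_i\cup M_i|\le3k$,
\[
\E[g(Z_{i+1})\mid S_i]=g(Z_i)+\frac1k\sum_{e\in M_i}g(e|Z_i)
\ge r\,g(Z_i)+\frac1kg(Z_i\cup M_i)\ge r\,g(Z_i).
\]
Thus $\E[g(Z_i)]\ge r^ig(OPT)$. The rest is the argument of Lu et al. Comparing $M_i$ with $OPT$ shows that step $i$ raises $r^{k-i}g(S_i)-\ell(S_i)$ in expectation by at least
\[
\frac1k\bigl(r^{k-i-1}\E[g(Z_i)]-\ell(OPT)\bigr)\ge\frac1k\bigl(r^{k-1}g(OPT)-\ell(OPT)\bigr).
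\]
Sum over $i$, and use $g(\varnothing)\ge0$ and $r^{k-1}\ge\eu^{-1}$.
\end{proof}

\section{Matroid Constraint}\label{sec:matroid}

In a general matroid, $R_{\yv}$ can be dependent with high probability even when $\yv$ lies well inside the matroid polytope. The proof of Lemma~\ref{lem:tail} therefore breaks down. We instead maintain one independent set and evaluate only its subsets and their independent extensions. The potential is non-oblivious, as in \citet{fw}. Inserting a random element of a maximum-weight base, and analyzing it by exchanges, follows \citet{bfns14}.

In this section put $k=14n$, $a=6n$, $b=8n$ and $\tau=5n$. Add $2k$ dummy elements, which $g$ and $\ell$ ignore. Declare a set independent if it has at most $k$ elements and its original elements are independent. This defines a matroid $\Mcal$ of rank $k=a+b$, and $g$ is non-negative on its independent sets.

Let $c_i=(1-1/a)^{\tau-1-i}$ for $0\le i<\tau$. For an independent set $U$ of size $b$, write $g_i(U)=\E[g(U_{(i)})]$ and define
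\[
\Psi(U)=\sum_{i<\tau}\frac{c_i}{i+1}\,g_{i+1}(U)-\frac\tau b\,\ell(U),
\qquad
\omega_U(e)=\sum_{i<\tau}c_i\,\E[g(e|U_{(i)})]-\tau\ell_e.
\]
The weights are needed only for $e\notin U$ with $U+e$ independent.

\begin{algorithm}[htbp]
\caption{\textsc{Insert, Delete and Sample}}\label{alg:matroid}
\KwIn{functions $g$ and $\ell$, matroid $\Mcal$, integer $J$}
\KwOut{an independent set}
$U^0\leftarrow$ a set of $b$ dummy elements\;
\For{$j=0$ \KwTo $J-1$}{
Estimate each weight $\omega_{U^j}(e)$ from $J$ independent samples\;
$M\leftarrow$ a base of $\Mcal/U^j$ of maximum estimated weight\;
Choose $e\in M$ uniformly, and then $e'\in U^j+e$ uniformly\;
$U^{j+1}\leftarrow U^j+e-e'$\;
}
Choose $j\in\{0,\dots,J-1\}$ uniformly\;
\Return the original elements of a uniformly random $\tau$-subset of $U^j$\;
\end{algorithm}

Fix an independent set $T$ of original elements satisfying~\eqref{eq:extra}. Extend it to a base $O$ using dummies outside $U^0$.

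\begin{lemma}\label{lem:couple}
The run can be coupled with sets $A^0,A^1,\dots$ such that each $A^j$ is uniformly distributed over the $a$-subsets of $O$ and $U^j\cup A^j$ is a base. The set $A^j$ depends only on the first $j$ iterations and on randomness independent of the algorithm.
\end{lemma}

\begin{proof}
Choose $A^0$ uniformly and independently of the algorithm. Given $A^j$, both $A^j$ and $M$ are bases of $\Mcal/U^j$. Take $\pi\colon A^j\to M$ from Lemma~\ref{lem:exchange}, and put $A^-=A^j-\pi^{-1}(e)$ and $W=U^j+e$. Then $W\cup A^-$ is a base. The removed element is uniform in $A^j$, so $A^-$ is a uniform $(a-1)$-subset of $O$.

Next take $\pi'\colon W\cup A^-\to O$ from the same lemma. It fixes $A^-$, and hence maps $W$ onto $O\setminus A^-$. Put $A^{j+1}=A^-+\pi'(e')$. The added element is uniform in $O\setminus A^-$, and $U^{j+1}\cup A^{j+1}$ is a base.
\end{proof}

\begin{lemma}\label{lem:potential}
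Let $\xi_j$ be the largest error of an estimated weight in iteration $j$. Then
\[
\E\Bigl[g_\tau(U^j)-\frac\tau b\ell(U^j)\Bigr]
\ge0.1561\,g(T)-\ell(T)-2\E[\xi_j]-(b+1)\E[\Psi(U^{j+1})-\Psi(U^j)].
\]
\end{lemma}

\begin{proof}
Write $U=U^j$, $U'=U^{j+1}$ and $A=A^j$. Given $U$ and $e$, a random $(i+1)$-subset of $U'$ is a uniform $(i+1)$-subset of $U+e$. It contains $e$ with probability $(i+1)/(b+1)$. Also $\E[\ell(U')\mid U,e]=\frac b{b+1}(\ell(U)+\ell_e)$. Therefore
\begin{equation}\label{eq:drift}
(b+1)\E[\Psi(U')-\Psi(U)\mid U,e]
=\omega_U(e)-\sum_{i<\tau}c_i\bigl(g_{i+1}(U)-g_i(U)\bigr)+\frac\tau b\ell(U).
\end{equation}

Since $U\cup A$ is independent, $g(U\cup A)\ge0$. Apply~\eqref{eq:sample} first conditionally on $U$ and $A$, and then to the uniform subset $A$ of $O$. This gives
\[
\E[g(A\cup U_{(i)})]\ge\Bigl(1-\frac ib\Bigr)\E[g(A)]\ge\Bigl(1-\frac ib\Bigr)\frac ak\,g(T).
\]
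The set $A$ is a candidate for $M$. Hence, by submodularity,
\begin{align*}
\E[\omega_U(e)]+2\E[\xi_j]
&\ge\frac1a\,\E\Bigl[\sum_{o\in A}\omega_U(o)\Bigr]\\
&\ge\sigma g(T)-\frac1a\sum_{i<\tau}c_i\,\E[g_i(U)]-\frac\tau k\ell(T),
\qquad\text{where }\sigma=\frac1k\sum_{i<\tau}c_i\Bigl(1-\frac ib\Bigr).
\end{align*}
Substitute this into~\eqref{eq:drift}, and use $\tau\le k$ and the telescoping sum
\[
\sum_{i<\tau}c_i\bigl(g_{i+1}(U)-(1-1/a)g_i(U)\bigr)
=g_\tau(U)-(1-1/a)^\tau g(\varnothing)\le g_\tau(U).
\]
We obtain the claim with $\sigma$ in place of $0.1561$.

It remains to bound $\sigma$. It equals $\sigma_\tau$ for the recursion $\sigma_0=0$, $\sigma_{i+1}=(1-1/a)\sigma_i+(1-i/b)/k$. By induction, $\sigma_i=\frac ab\bigl(1-(1-1/a)^i-i/k\bigr)$. Thus $\sigma\ge\frac34\bigl(\frac9{14}-\eu^{-5/6}\bigr)>0.1561$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matroid}]
By~\eqref{eq:upper} and~\eqref{eq:extra}, the values of $g$ on independent sets lie in $[0,K]$, where $K=2(k+1)g(T)$. One sample of $\sum_{i<\tau}c_i\,g(e|U_{(i)})$ therefore lies in $[-kK,kK]$. Each estimate has expected absolute error at most $kK/\sqrt J$, and so $\E[\xi_j]\le(n+2k)kK/\sqrt J$. Also $\Psi(U^0)\ge0$ and $\Psi(U^J)\le kK$.

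Averaging Lemma~\ref{lem:potential} over $j$ shows that the output satisfies
\[
\E[g(S)-\ell(S)]\ge0.1561\,g(T)-\ell(T)-\frac{2(n+2k)kK}{\sqrt J}-\frac{(b+1)kK}J.
\]
A suitable $J=O(n^6)$ makes the sum of the last two terms at most $10^{-4}g(T)$.
\end{proof}

\section{Large Budgets and the Unconstrained Problem}\label{sec:dense}

We use two known algorithms for a submodular function that is non-negative everywhere. Randomized double greedy finds half of the maximum in expectation with linearly many queries \citep{bfns15}. The polynomial-time algorithm of \citet[Theorem~5.1]{qi} returns $S$ with $\E[g(S)-\ell(S)]\ge0.385\,g(T)-\ell(T)$ for all $T$.

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
Choose a uniformly random set $W$ of size $k$. The function $g$ is non-negative on all subsets of $W$, so either algorithm can be run on $W$, and its output can be compared with $T\cap W$. Applying~\eqref{eq:sample} to $g(\cdot\cap T)$ gives $\E[g(T\cap W)]\ge\frac kn\,g(T)$. Since $\ell(T\cap W)\le\ell(T)$, both claims follow.
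\end{proof}

Theorem~\ref{thm:lower} allows outputs of any size, so it also applies to the unconstrained problem. For fixed $p\in[1/2,1]$, the optimal ratio for unconstrained maximization of a $\lfloor pn\rfloor$-non-negative submodular function is therefore $p/2$. In particular, the unconstrained guarantee~\eqref{eq:lu} cannot be extended to such functions for any $p<2/\eu$.

\section{Conclusion}\label{sec:conclusion}

The coefficient $\eu^{-1}$ for regularized non-monotone maximization depends on the sign of $g$ on infeasible sets. If non-negativity is promised only on feasible sets, the optimal coefficient under a cardinality constraint of density $p\le1/2$ is $\alpha(p)$, with or without costs.

Three gaps remain. For $p>1/2$ with costs we do not know the optimal coefficient, and by \citet{bodek} it cannot equal $p/2$ at $p=1$. The smallest $\rho$ that permits~\eqref{eq:lu} at all densities lies between $2.335$ and $3$. For general matroids the optimal coefficient lies between $0.156$ and $4^{-4/3}$.

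\end{document}
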